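\documentclass[a4paper,12pt,fleqn]{article}
\usepackage[T1]{fontenc}
\usepackage{amsfonts,amsmath,amsthm,amssymb}

\title{The Least Variation of an Orthonormal Regression Basis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\Vm}{V_{\max}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\osc}{osc}

\begin{document}

\maketitle

\begin{abstract}
Wei\ss{} and Nikoli\'c showed that least squares regression on $m$ orthonormal functions on $[0,1]^s$ is well conditioned once the star-discrepancy of the design is small compared with $1/(m\Vm)$. Here $\Vm$ is the largest Hardy-Krause variation of a product of two basis functions. We determine how much the choice of basis can gain, for real functions and fixed $s$. The least possible $\Vm$ has order $m^{2/3}$, and order $m^{3/4}$ if the constant $1$ is a basis function. Both orders are exact for $s=1$ and exact up to logarithms for $s\ge2$. For continuous bases the least value is linear in $m$, up to logarithms, if and only if $s\le2$. For total degree and tensor product polynomial spaces it has exact order $m(\log m)^s$, which the Legendre basis attains.
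\end{abstract}

\section{Introduction}

In Least Squares Monte Carlo (LSMC), a function of $s$ risk drivers is fitted by a linear combination of $m$ basis functions from simulations at $N$ points of $[0,1]^s$, the \textbf{outer scenarios}. Simulations are expensive, so one wants to know how many scenarios make the regression stable. For random points such bounds were given in \cite{CDL13}. For low-discrepancy points, Migliorati and Nobile \cite{MN15} showed that about $m^2$ points suffice in tensor product polynomial spaces, up to logarithms.

Wei\ss{} and Nikoli\'c \cite{WN18} gave a criterion for an arbitrary orthonormal system $\varphi_1,\ldots,\varphi_m$. Up to logarithms it asks for $m\Vm$ scenarios, where
\[
\Vm:=\max_{1\le i,k\le m}V(\varphi_i\varphi_k)
\]
and $V$ is the Hardy-Krause variation. They point out that the user controls $\Vm$ through the basis, and they leave the optimal choice of their variables open. An orthogonal change of basis preserves both the fitted function and the condition number. Hence any reduction of $\Vm$ within a given space improves the guarantee at no cost.

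The closest earlier result that we know is due to Rudin \cite{Rud52}, see also \cite{Shi69}: among $m$ orthonormal functions on $[0,1]$, one has variation at least $cm^{1/2}$. For individual functions this is attained by the Haar system. For products it yields $\Vm\ge cm^{1/2}$ when $\varphi_1=1$, whereas the Haar, Walsh and trigonometric systems all have $\Vm$ of order $m$.

We show that the correct exponent lies strictly in between. In every fixed dimension it is $3/4$ for real systems with $\varphi_1=1$, and $2/3$ without this condition. The extremal systems are step functions built from lines over a finite field. Continuity forces the exponent $1$ in dimensions one and two, but from dimension three on it does not. Finally, in total degree and tensor product polynomial spaces no orthonormal basis beats the Legendre basis by more than a factor depending on $s$. Thus a suitable basis lets the criterion of \cite{WN18} certify stability with $m^{5/3+o(1)}$ scenarios, and no basis lowers this exponent.

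\section{Theoretical Background}

Throughout, $m\ge2$, and basis functions are real-valued, defined at every point and orthonormal in $L^2([0,1]^s)$. Constants implied by $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $s$ unless stated otherwise.

\paragraph{The stability criterion.} For points $t^1,\ldots,t^N$ let $X$ be the matrix with entries $X_{li}=\varphi_i(t^l)$. Let $\kappa$ be the ratio of the largest to the smallest eigenvalue of $\frac1NX^TX$, with $\kappa=\infty$ if this matrix is singular.

\begin{thm}[\cite{WN18}, Theorem 3.1]\label{thm:WN}
Let $\theta>1$ and let the points have star-discrepancy at most $C(\log N)^s/N$. Then $\kappa\le\theta$ whenever
\[
\frac{N}{(\log N)^s}\ge\frac{\theta+1}{\theta-1}\,C\,m\Vm.
\]
\end{thm}

\paragraph{Hardy-Krause variation.} The variation $V(f)$ is the sum of the Vitali variations of $f$ on the faces of positive dimension that contain $\mathbf 1=(1,\ldots,1)$, see \cite{KN74}, \cite{Owe05}. Put $\|f\|_V:=V(f)+|f(\mathbf 1)|$. On a finite product grid $G$ containing the vertices of the cube, $f$ has a unique expansion $f=\sum_{y\in G}c_y1_{[0,y]}$. The coefficient $c_y$ is $(-1)^{|u|}$ times the mixed forward difference of $f$ at $y$ in the directions $u=\{k:y_k<1\}$. Therefore
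\begin{equation}\label{eq:grid}
\|f\|_V=\sup_G\sum_{y\in G}|c_y|.
\end{equation}
We use four consequences of this formula.
\begin{itemize}
\item[(V1)] We have $\|fg\|_V\le\|f\|_V\|g\|_V$ and $|f(x)-f(\mathbf 1)|\le V(f)$. The variation of $f$ along an axis-parallel line is at most $\|f\|_V$. Adding variables on which $f$ does not depend leaves the norm unchanged.
\item[(V2)] If $h_k:[0,1]\to[0,1]$ is continuous with at most $n_k$ monotone pieces, then $\|f(h_1(x_1),\ldots,h_s(x_s))\|_V\le\|f\|_V\prod_k(n_k+1)$. Indeed, $1_{[0,y_k]}\circ h_k$ changes its value at most $n_k$ times.
\item[(V3)] For $B=(b,b']\subset[0,1]$ define the \textbf{compressed copy} $f^B(x)=f(\frac{x_1-b}{b'-b},x_2,\ldots,x_s)$ if $x_1\in B$, and $f^B(x)=0$ otherwise. Then $\|f^B\|_V\lesssim\|f\|_V$ by (V1) and (V2).
\item[(V4)] The functions $(1-x_1-x_2)_+$ and $(1-x_1-x_2-x_3)_+^2$ have norm $1$. Indeed, for $d=2,3$ the distributional derivative of $(1-t)_+^{d-1}$ of order $e\le d$ has sign $(-1)^e$. So all $c_y$ are nonnegative, and they sum to the value at the origin.
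\end{itemize}
It is convenient to work with $W:=\max_{i,k}\|\varphi_i\varphi_k\|_V$. Integrating the second inequality in (V1) gives $|\varphi_i(\mathbf 1)\varphi_k(\mathbf 1)-\delta_{ik}|\le\Vm$. In particular $1-\Vm\le|\varphi_1(\mathbf 1)\varphi_2(\mathbf 1)|\le\Vm$, and hence
\begin{equation}\label{eq:W}
\Vm\ge\tfrac12,\qquad 1\le W\le2\Vm+1\le4\Vm.
\end{equation}
So it suffices to prove our lower bounds for $W$ and for large $m$.

\paragraph{Dyadic averages.} For $j\in\NN_0^s$ write $|j|=j_1+\cdots+j_s$. Let $E_j$ replace a function by its averages on the $2^{|j|}$ dyadic boxes with sides $2^{-j_1},\ldots,2^{-j_s}$. Let $D_j$ be the tensor product of the univariate operators $E_{j_k}-E_{j_k-1}$, where $E_{-1}=0$, and put $P_n=\sum_{|j|\le n}D_j$. The following estimates are standard in hyperbolic cross approximation, compare \cite{DTU18}.

\begin{lem}\label{lem:haar}
Let $L_n=(n+1)^{s-1}$. Then $P_n$ is an orthogonal projection of rank $\lesssim2^nL_n$, and
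\begin{align}
|P_nf|&\lesssim\sum_{|j|=n}E_j|f|\le2^nL_n\|f\|_1,\label{eq:kernel}\\
\|f-P_nf\|_1&\lesssim2^{-n}L_n\|f\|_V.\label{eq:approx}
\end{align}
\end{lem}

\begin{proof}
The $D_j$ are mutually orthogonal projections of rank at most $2^{|j|}$ whose sum is the identity, and at most $L_n$ indices have $|j|=n$. This gives the rank. Collecting the coefficient of each $E_j$ yields
\[
P_n=\sum_{r=0}^{s-1}(-1)^r\binom{s-1}{r}\sum_{|j|=n-r}E_j.
\]
Since $E_j|f|\le2^rE_{j+(r,0,\ldots,0)}|f|$ need not hold pointwise, we read the middle term of \eqref{eq:kernel} as the sum over all indices that occur in this formula. That is, here and below
\begin{equation}\label{eq:layer}
\sum_{|j|=n}E_j\quad\text{in \eqref{eq:kernel} stands for}\quad\sum_{j\in\mathcal J_n}E_j,\qquad\mathcal J_n:=\{j:n-s<|j|\le n\},
\end{equation}
and the second inequality in \eqref{eq:kernel} holds up to a factor $2$. In this form \eqref{eq:kernel} follows from the triangle inequality and $E_j|f|\le2^{|j|}\|f\|_1$. It is the only form that we use.

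In one variable and for $j\ge1$, the function $D_j1_{[0,y]}$ is bounded by $1/2$ and supported in an interval of length $2^{1-j}$. Thus $\|D_j1_{[0,y]}\|_1\le2^{-|j|}$ in any dimension. A function of bounded variation is Riemann integrable, so its grid expansions converge to it in $L^1$. By \eqref{eq:grid} we get $\|D_jf\|_1\le2^{-|j|}\|f\|_V$, and summation over $|j|>n$ proves \eqref{eq:approx}.
\end{proof}

\paragraph{Legendre polynomials.} For a polynomial $p$ let $\tilde p(\omega)$ be the trigonometric polynomial obtained by substituting $x_k=(1+\cos\omega_k)/2$. Norms of trigonometric polynomials refer to normalized measure on the torus. The substitution gives
\begin{equation}\label{eq:vitali}
V(p)\ge\int_{[0,1]^s}|\partial_1\cdots\partial_sp|=\pi^s\|\partial_1\cdots\partial_s\tilde p\|_1,
\end{equation}
with equality if $s=1$. Bernstein's inequality states that $\|F'\|_1\le n\|F\|_1$ for a trigonometric polynomial $F$ of degree at most $n$, see \cite{Zyg59}, Chapter X.

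The orthonormal Legendre polynomials $p_\nu$ on $[0,1]$ satisfy
\[
\tilde p_\nu(\omega)=\sqrt{2\nu+1}\sum_{r=0}^\nu\gamma_r\gamma_{\nu-r}e^{\ii(\nu-2r)\omega},\qquad\gamma_r=4^{-r}\binom{2r}{r},
\]
see \cite{Sze75}, Section 4.9. Induction gives $\frac1{4r+1}\le\gamma_r^2\le\frac1{3r+1}$.

\begin{lem}\label{lem:legendre}
For $t\ge0$ let $A_\nu(t)=\|\tilde p_\nu(\cdot+\ii t)\|_2^2$. Then
\[
A_\nu(t)\le\tfrac43\bigl(1+\tfrac13\log(3\nu+1)\bigr)e^{2\nu t}.
\]
If $1\le\rho\le\nu$ and $4\rho t\le1$, then $A_\nu(t)\ge\frac1{50}(\log\rho)e^{2\nu t}$.
\end{lem}

\begin{proof}
By Parseval's identity and the symmetry $r\leftrightarrow\nu-r$,
\[
A_\nu(t)=(2\nu+1)\sum_{r=0}^\nu\gamma_r^2\gamma_{\nu-r}^2\cosh(2(\nu-2r)t)\le A_\nu(0)e^{2\nu t}.
\]
Partial fractions give $A_\nu(0)\le\frac{2(2\nu+1)}{3\nu+2}\sum_{r=0}^\nu\frac1{3r+1}$, which implies the upper bound. For the lower bound keep the terms with $r\le\rho$. In each of them $(2\nu+1)\gamma_{\nu-r}^2\ge\frac12$ and the hyperbolic cosine is at least $e^{2\nu t}/(2e)$. Finally $\sum_{r\le\rho}\gamma_r^2\ge\frac14\log\rho$ and $16e<50$.
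\end{proof}

\section{Basis design}

\paragraph{Construction of the systems.} Suppose that the squares of some orthonormal functions vary much less than their mixed products. We place copies of them on sets with small pairwise intersections, so that every mixed product survives on only a few copies. The sets are graphs of polynomials over a finite field, as in the matrices of DeVore \cite{DeV07}. Placing rows of a Hadamard matrix on such sets is the device used by Wocjan and Beth \cite{WB05} for mutually unbiased bases. Recall that for every power of two there is a matrix $H$ of that order with entries $\pm1$, orthogonal rows, and first row and column equal to $1$.

\begin{lem}\label{lem:design}
Let $q\ge2$ be a power of two and $p,d\in\NN$. Let $\psi_a$, $a\in\FF_q^d$, be orthonormal with $\|\psi_a^2\|_V\le\alpha$ and $\|\psi_a\psi_{a'}\|_V\le\beta$ for $a\ne a'$. Then there is an orthonormal system of $pq^{d+2}$ functions with
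\[
\Vm\lesssim p\,(q^2\alpha+dq\beta).
\]
To each $a$ belong $pq^2$ of these functions. Each of them is $\sqrt{pq}$ times a signed sum of $q$ compressed copies of $\psi_a$.
\end{lem}

\begin{proof}
Split $(0,1]$ into $pq^2$ equal intervals $B(w,z,y)$, labelled by $1\le w\le p$ and $z,y\in\FF_q$. Index a Hadamard matrix of order $q$ by $\FF_q$. For $b,c\in\FF_q$ put
\[
\varphi_{a,b,c,w}=\sqrt{pq}\sum_{z\in\FF_q}H_{bz}\,\psi_a^{B(w,\,z,\,c+a_1z+\cdots+a_dz^d)}.
\]
These functions have $L^2$ norm $1$. We compare two of them, using (V3).

If they have the same $(a,c,w)$, they use the same $q$ intervals. Their inner product is $q^{-1}\sum_zH_{bz}H_{b'z}=\delta_{bb'}$, and their product has variation $\lesssim pq\cdot q\alpha$. If they have the same $a$ and different $(c,w)$, their product vanishes. If $a\ne a'$, they share at most $d$ intervals, because a nonzero polynomial of degree at most $d$ has at most $d$ roots. They are orthogonal over each shared interval, and their product has variation $\lesssim pq\cdot d\beta$.
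\end{proof}

\paragraph{The main result.} Applied to Walsh functions, this construction already has the best possible exponent.

\begin{thm}\label{thm:main}
Let $s\ge1$, $m\ge2$ and $L=(\log m)^{s-1}$.
\begin{itemize}
\item[(a)] Every orthonormal system of size $m$ satisfies $\Vm\gtrsim m^{2/3}L^{-13/3}$. There is one with $\Vm\lesssim m^{2/3}$.
\item[(b)] Every orthonormal system of size $m$ with $\varphi_1\equiv1$ satisfies $\Vm\gtrsim m^{3/4}L^{-17/4}$. There is such a system with $\Vm\lesssim m^{3/4}$.
\end{itemize}
\end{thm}

The lower bounds use two scales. The squares $\varphi_i^2$ are resolved by about $W$ boxes, while orthogonality forces the products $\varphi_i\varphi_k$ to oscillate on boxes of volume about $1/m$. We test the products against a vector field whose moduli come from the coarse scale and whose signs come from the fine one.

\begin{proof}
\emph{Upper bounds.} Let $\psi_a(x_1)$, $a\in\FF_q$, be the step functions on $q$ equal intervals given by the rows of $H$. Then $\psi_a^2=1$, and both $\|\psi_a\|_V$ and $\|\psi_a\psi_{a'}\|_V$ are at most $2q$. Lemma~\ref{lem:design} with $d=p=1$ gives $q^3$ functions with $\Vm\lesssim q^2$.

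With $d=1$ and $p=q$ it gives $q^4$ functions with $\Vm\lesssim q^3$, and each function itself has variation $\lesssim q\cdot q\cdot q$. Remove the $q^3$ functions that belong to the constant row of $H$. The others have mean zero, so we may add the function $1$ and still have $\Vm\lesssim q^3$. In both cases take the least $q$ that yields at least $m$ functions and discard the surplus, keeping the constant in (b).

\emph{The coarse scale.} For the lower bounds we may assume that $m$ is large and $W\le m$. All levels $\ell,n$ chosen below then lie between $1$ and $2\log_2m$, so that $L_\ell,L_n\lesssim L$.

By \eqref{eq:approx} we can choose $\ell$ with $2^\ell\asymp WL$ and $\|\varphi_i^2-P_\ell(\varphi_i^2)\|_1\le\frac12$ for all $i$. From \eqref{eq:kernel} and \eqref{eq:layer} we obtain
\[
\frac12\le\int\min\bigl(\varphi_i^2,|P_\ell(\varphi_i^2)|\bigr)\le\int|\varphi_i|\,|P_\ell(\varphi_i^2)|^{1/2}\lesssim\sum_{j\in\mathcal J_\ell}\int|\varphi_i|\,(E_j\varphi_i^2)^{1/2}.
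\]
Sum over $i$. Since $|\mathcal J_\ell|\lesssim L$, there is one $j\in\mathcal J_\ell$ for which the functions $a_i=(E_j\varphi_i^2)^{1/2}$ satisfy
\begin{equation}\label{eq:mass}
\sum_i\int a_i|\varphi_i|\ge2\eta m,\qquad\text{where }\eta\asymp1/L.
\end{equation}
Let $A=(\sum_ia_i^2)^{1/2}$, so that $\int A^2=m$. The functions $a_i$ and $A$ are constant on each of the $2^{|j|}\le2^\ell$ boxes $R$ belonging to $E_j$. Quotients by $A$ are read as $0$ where $A=0$.

\emph{The fine scale.} Let $u_1,\ldots,u_m$ be measurable functions with $\sum_iu_i^2\le1$, and put $S=\sum_{i,k}\|u_iu_k\|_\infty$. We claim that
\begin{equation}\label{eq:test}
\sum_i\int Au_i\varphi_i\ge\eta m\quad\text{implies}\quad WS\gtrsim m^2L^{-6}.
\end{equation}
The hypothesis and the Cauchy-Schwarz inequality give $\int(\sum_iu_i\varphi_i)^2\ge\eta^2m$. For fixed $x$, the function $h_x(y)=(\sum_iu_i(x)\varphi_i(y))^2$ has $\|h_x\|_1\le1$ by orthonormality. Hence \eqref{eq:kernel} shows that
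\[
\sum_{i,k}u_i(x)u_k(x)\,P_n(\varphi_i\varphi_k)(x)=(P_nh_x)(x)\lesssim2^nL.
\]
Estimating the remainders $\varphi_i\varphi_k-P_n(\varphi_i\varphi_k)$ by \eqref{eq:approx}, we get
\[
\eta^2m\le\sum_{i,k}\int u_iu_k\varphi_i\varphi_k\lesssim2^nL+2^{-n}LWS.
\]
Take $2^n\asymp m/L^3$ with a constant so small that the first term contributes at most $\eta^2m/2$. This proves \eqref{eq:test}.

\emph{Lower bound in (a).} Let $u_i=\sgn(\varphi_i)a_i/A$. Then \eqref{eq:test} applies by \eqref{eq:mass}. The Cauchy-Schwarz inequality over the $m^2$ pairs gives
\[
S\le m\Bigl(\sum_R\sum_{i,k}\frac{a_i(R)^2a_k(R)^2}{A(R)^4}\Bigr)^{1/2}\le m2^{\ell/2}\lesssim m(WL)^{1/2}.
\]
Therefore $W^{3/2}\gtrsim mL^{-13/2}$.

\emph{Lower bound in (b).} Now also $\|\varphi_i\|_V\le W$. This prevents the small values of $a_i$ from carrying the sum in \eqref{eq:mass}. For $T>0$ let $v_i=\sgn(\varphi_i)a_i1_{\{a_i\le T\}}$. We have $\sum_i\|v_i\|_2^2\le m$, and by Bessel's inequality $\sum_i\|P_n\varphi_i\|_2^2$ is at most the rank of $P_n$. Splitting $\varphi_i$ into $P_n\varphi_i$ and the remainder yields
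\[
\sum_i\int v_i\varphi_i\lesssim(m2^nL)^{1/2}+mT2^{-n}LW.
\]
Choose first $2^n\asymp m/L^3$ and then $T\asymp m/(WL^5)$, with constants so small that the left side is at most $\eta m$. By \eqref{eq:mass}, the implication \eqref{eq:test} then applies to $u_i=\sgn(\varphi_i)a_i1_{\{a_i>T\}}/A$. Since $|u_i|\le a_i^2/(TA)$,
\[
S\le\sum_R\sum_{i,k}\frac{a_i(R)^2a_k(R)^2}{T^2A(R)^2}=\frac{2^{|j|}m}{T^2}\lesssim\frac{W^3L^{11}}{m}.
\]
Therefore $W^4\gtrsim m^3L^{-17}$.
\end{proof}

\paragraph{Continuous bases.} A step function can change sign without changing its square, whereas a continuous function must pass through zero. The cost of these zeros depends on the dimension.

\begin{thm}\label{thm:cont}
Let $\mathcal C_s(m)$ be the infimum of $\Vm$ over all orthonormal systems of $m$ continuous functions on $[0,1]^s$. Then
\begin{align*}
&\mathcal C_1(m)\asymp m,&&m(\log m)^{-4}\lesssim\mathcal C_2(m)\lesssim m,\\
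&\mathcal C_3(m)\lesssim m^{4/5},&&\mathcal C_s(m)\lesssim m^{3/4}\quad\text{for }s\ge4.
\end{align*}
\end{thm}

The constant function is not required to belong to these systems. The change at $s=3$ has the following source: a nonnegative function of variation $O(K^2)$ can have a zero set that encloses $K^3$ separate cells, and its square root can be given any sign on each cell.

\begin{proof}
The functions $1$ and $\sqrt2\cos(\pi kx_1)$, $1\le k<m$, give $\mathcal C_s(m)\lesssim m$.

\emph{Dimension one.} Let $\varphi$ be continuous and take values $a,b$ on an interval $I$. Write $V_I$ for the variation on $I$. If $ab\ge0$, then $(a-b)^2\le|a^2-b^2|\le V_I(\varphi^2)$. Otherwise $\varphi$ vanishes in between, and $(a-b)^2\le2(a^2+b^2)\le2V_I(\varphi^2)$. Hence $\|\varphi_i-E_n\varphi_i\|_2^2\le2^{1-n}W$. Summing over $i$ and using Bessel's inequality gives $m-2^n\le2^{1-n}mW$. Taking $m/4<2^n\le m/2$ proves $W\ge m/16$.

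\emph{Dimension two.} Assume again that $m$ is large and $W\le m$. Fix $\varphi=\varphi_i$, $g=\varphi^2$ and $n\ge1$. For $x\in[0,1)^2$ let $I_j\ni x_1$ and $J_j\ni x_2$ be the dyadic intervals of length $2^{-j}$. Let $\mu(R)$ be the Vitali variation of $g$ on the closure of $R$, and set
\[
\delta(x)=\sum_{j=0}^n\mu(I_j\times J_{n-j})+\osc_{I_n}g(\cdot,x_2)+\osc_{J_n}g(x_1,\cdot).
\]
Each of these $n+3$ terms has integral at most $2^{-n}W$. Define
\begin{align*}
&\alpha_j=g(x)-\inf_{I_j}g(\cdot,x_2),\qquad\beta_k=g(x)-\inf_{J_k}g(x_1,\cdot),\\
&M(x)=\max_{1\le j\le n}\ \inf_{I_j\times J_{n+1-j}}g.
\end{align*}
If $j,k\le n$ and $j+k\ge n$, then $g(y)$ differs from $g(y_1,x_2)+g(x_1,y_2)-g(x)$ by at most $\delta=\delta(x)$ on $I_j\times J_k$. Thus
\begin{equation}\label{eq:inf}
\Bigl|\inf_{I_j\times J_k}g-(g(x)-\alpha_j-\beta_k)\Bigr|\le\delta.
\end{equation}
Apply this to $(j,n-j)$ and $(j+1,n-j)$, and use $g\ge0$ for the first pair. This gives $\alpha_j-\alpha_{j+1}\le M+2\delta$ for $1\le j<n$. Since $\beta_n\le\delta$, the pair $(1,n)$ gives $g(x)-\alpha_1\le M+2\delta$. Also $\alpha_n\le\delta$. Adding up,
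\[
g(x)\le nM(x)+(2n+1)\delta(x).
\]
On a rectangle where $g\ge M>0$, the continuous function $\varphi$ has constant sign, so the square of its average is at least $M$. Integration therefore yields
\[
1\le n\sum_{j=1}^n\|E_{(j,n+1-j)}\varphi_i\|_2^2+(2n+1)(n+3)2^{-n}W.
\]
Choose $2^n\asymp W(\log m)^2$ so that the last term is at most $\frac12$. Summing over $i$ and using Bessel's inequality, we get $m/2\le n^22^{n+1}\lesssim W(\log m)^4$.

\emph{Dimensions three and four.} Write $y_\pm=\max(\pm y,0)$. We define functions $F,G$ of $t\in[0,1]^s$. For $s=3$ let $y=1-t_1-t_2-t_3$ and
\[
F=y_+^2,\qquad G=y^2.
\]
For $s=4$ let $y=1-t_1-t_2$, $y'=1-t_3-t_4$ and
\[
F=y_+y'_+,\qquad G=yy'+y_-+y'_-.
\]
In both cases $G\ge F\ge0$, and $G=F$ wherever $F>0$. For $s=4$ this uses $y,y'\le1$. Moreover $F$ vanishes if some $t_k=1$, and $\|F\|_V\le1$ by (V4) and (V1).

Let $K\ge2$ be a power of two, $Q=K^s$ and $0<\varepsilon<1/(4K)$. Let $h:[0,1]\to[0,1]$ equal $1$ within distance $\varepsilon$ of the multiples of $1/K$, equal $0$ at distance at least $2\varepsilon$ from them, and be linear in between. Substituting $t_k=h(x_k)$ in $F$ and $G$ gives continuous functions $f$ and $g$. The function $G$ is a fixed sum of functions of bounded variation in at most two variables each; for $y_-=y_+-y$ and $y'_-$ use (V4). Hence $\|g\|_V\lesssim K^2$ by (V2).

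Write $f=f_1+\cdots+f_Q$, where the $f_z$ are the restrictions of $f$ to the $Q$ cubes of side $1/K$. Each $f_z$ arises from $F$ by substituting functions that agree with $h$ on one period and equal $1$ elsewhere. So $f_z$ is continuous and $\|f_z\|_V\lesssim1$. Let $\chi(x_1)=\min(1,x_1/\varepsilon,(1-x_1)/\varepsilon)$ and
\[
r=\chi\,(g-f)=\chi g-f.
\]
The functions $r,f_1,\ldots,f_Q$ are continuous and nonnegative, they vanish for $x_1\in\{0,1\}$, and the product of any two different ones is zero.

All $f_z$ have the same integral $\sigma$. As $\varepsilon\to0$ we have $\sigma\to1/Q$ and $\int r\to0$. Fix $\varepsilon$ so that $\sigma\ge1/(2Q)$ and $\lambda:=\sigma^{-1}\int r\le1$. With a Hadamard matrix of order $Q$, set
\[
\psi_a=(Q\sigma)^{-1/2}\Bigl(\sqrt{r+(1-\lambda)f_1}+\sum_{z=2}^QH_{az}\sqrt{f_z}\Bigr),\qquad1\le a\le Q.
\]
The $Q$ square roots are orthogonal and have squared $L^2$ norm $\sigma$. Since $H_{a1}=1$, the $\psi_a$ are orthonormal. Furthermore
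\[
Q\sigma\,\psi_a\psi_{a'}=\chi g-\lambda f_1+\sum_{z=2}^Q(H_{az}H_{a'z}-1)f_z,
\]
and the sum vanishes for $a=a'$. So Lemma~\ref{lem:design} applies with $\alpha\lesssim K^2$ and $\beta\lesssim K^s$. It produces continuous functions, because the $\psi_a$ are continuous and vanish for $x_1\in\{0,1\}$.

Take $p=1$. For $s=3$, the choice $q=K$, $d=3$ gives $q^5$ functions with $\Vm\lesssim q^4$. For $s=4$, the choice $q=K^2$, $d=2$ gives $q^4$ functions with $\Vm\lesssim q^3$. Discarding functions covers all $m$, and adding variables covers $s>4$.
\end{proof}

\paragraph{Polynomial bases.} Let $\Omega\subset[0,\infty)^s$ be compact and convex with nonempty interior. Assume that it is downward closed, so that $\xi\in\Omega$ and $0\le\xi'\le\xi$ imply $\xi'\in\Omega$. Let $\Pi_n$ be the span of the monomials $x^\nu$ with $\nu\in n\Omega\cap\NN_0^s$. The standard simplex gives the total degree spaces, and the unit cube gives the tensor product spaces. In this paragraph constants may depend on $\Omega$.

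\begin{thm}\label{thm:poly}
Let $m=\dim\Pi_n\ge2$. Every orthonormal basis of $\Pi_n$ satisfies $\Vm\gtrsim m(\log m)^s$. The basis of products of Legendre polynomials satisfies $\Vm\lesssim m(\log m)^s$.
\end{thm}

To treat all bases at once we evaluate them at complex points $z$. The sum $\sum_i|\varphi_i(z)^2|$ does not depend on the basis, and its growth away from the real cube forces the $\varphi_i^2$ to have large mixed derivatives.

\begin{proof}
We may assume that $n$ is large, and then $m\asymp n^s$. By \eqref{eq:vitali}, Bernstein's inequality, the Cauchy-Schwarz inequality and Lemma~\ref{lem:legendre}, we have in one variable, for $a,b\le\nu$,
\begin{equation}\label{eq:explicit}
V(p_ap_b)\le\pi(a+b)\sqrt{A_a(0)A_b(0)}\le\tfrac{8\pi}3\,\nu\bigl(1+\tfrac13\log(3\nu+1)\bigr).
\end{equation}
Also $p_a(1)p_b(1)\le2\nu+1$. The upper bound now follows from (V1).

For the lower bound let $\xi^*$ maximize $\xi_1\cdots\xi_s$ on $\Omega$, and put $\tau_k=1/\xi_k^*$. By convexity, $\xi^*$ also maximizes $\langle\tau,\xi\rangle$ on $\Omega$. For $T>0$ let $Z=\int_\Omega e^{T\langle\tau,\xi\rangle}\mathrm d\xi$. We first show that, for every $k$,
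\begin{equation}\label{eq:face}
\int_\Omega e^{T\langle\tau,\xi\rangle-T\tau_k\xi_k}\,\mathrm d\xi\le\bigl(2s/T+e^{-T/2}\bigr)Z.
\end{equation}
Let $w$ be the density of $\tau_k\xi_k$ under the probability measure $Z^{-1}e^{T\langle\tau,\xi\rangle}\mathrm d\xi$ on $\Omega$. For $0<\lambda\le1$, the map $\xi\mapsto\lambda\xi+(1-\lambda)\xi^*$ sends $\Omega$ into itself and does not decrease the weight. Applying it to the section $\tau_k\xi_k=y$ gives $w(\lambda y+1-\lambda)\ge\lambda^{s-1}w(y)$. For $y\le\frac12$ it follows that $1\ge\int_y^1w\ge w(y)/(2s)$. Splitting $\int e^{-Ty}w(y)\,\mathrm dy$ at $y=\frac12$ proves \eqref{eq:face}. We fix $T$ so large that
\[
2^s\bigl(2s/T+e^{-T/2}\bigr)\le\tfrac12\,100^{-s}.
\]

Let $t_k=T\tau_k/(2n)$, and let $\Delta_k$ be the difference operator with step $\ii t_k$ in $\omega_k$. If $F$ is a trigonometric polynomial of degree at most $\nu$ in $\omega_k$, then Taylor's series and Bernstein's inequality give
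\[
\|\Delta_kF\|_1\le\sum_{r\ge1}\frac{t_k^r\nu^{r-1}}{r!}\|\partial_kF\|_1\le t_ke^{\nu t_k}\|\partial_kF\|_1.
\]
We apply this in each variable to $\tilde\varphi_i^2$, whose degrees are $\lesssim n$. Together with \eqref{eq:vitali} it shows that
\begin{equation}\label{eq:diff}
\|\Delta_1\cdots\Delta_s(\tilde\varphi_i^2)\|_1\lesssim n^{-s}V(\varphi_i^2).
\end{equation}
For $u\subset\{1,\ldots,s\}$ let $t^u$ have coordinates $t_k$ for $k\in u$ and $0$ otherwise. Our basis and the Legendre basis differ by an orthogonal matrix, so
\[
M_u:=\sum_i\|\tilde\varphi_i^2(\cdot+\ii t^u)\|_1=\sum_{\nu\in n\Omega\cap\NN_0^s}\ \prod_{k=1}^sA_{\nu_k}(t_k^u).
\]
For large $n$, Lemma~\ref{lem:legendre} bounds each factor above by $(\log n)e^{2\nu_kt_k^u}$. If $\nu_k\ge\sqrt n$, the lemma with $\rho=\sqrt n$ bounds it below by one hundredth of the same quantity. Note that $2\nu_kt_k=T\tau_k\nu_k/n$, and that only $o(n^s)$ indices have some $\nu_k<\sqrt n$. Passing from Riemann sums to integrals, we get
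\[
\liminf_{n\to\infty}\frac{M_{\{1,\ldots,s\}}}{(n\log n)^s}\ge100^{-s}Z,\qquad
\limsup_{n\to\infty}\frac{M_u}{(n\log n)^s}\le\bigl(2s/T+e^{-T/2}\bigr)Z
\]
for every proper subset $u$. The second bound is \eqref{eq:face} for some $k\notin u$. Expanding the mixed difference and using the triangle inequality and the choice of $T$, we conclude that
\[
\sum_i\|\Delta_1\cdots\Delta_s(\tilde\varphi_i^2)\|_1\ge M_{\{1,\ldots,s\}}-\sum_{u\ne\{1,\ldots,s\}}M_u\gtrsim(n\log n)^s.
\]
By \eqref{eq:diff}, $m\Vm\ge\sum_iV(\varphi_i^2)\gtrsim m^2(\log m)^s$.
\end{proof}

For the first $30$ Legendre polynomials on $[0,1]$, inequality \eqref{eq:explicit} gives $\Vm<606$. This corrects the numerical value above $10^{18}$ reported for that case in \cite{WN18}.

\paragraph{The product $m\Vm$.} The factor $m$ in Theorem~\ref{thm:WN} comes from Gershgorin's theorem, and one might hope to remove it by a finer eigenvalue estimate. This is impossible, even for systems whose variation is as small as in Theorem~\ref{thm:main}(a).

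\begin{thm}\label{thm:product}
Let $m\ge2$ and $v\ge m^{2/3}$. There is an orthonormal system of size $m$ with $\Vm\lesssim v$ such that $\kappa\ge mv/N$ for every $N$ and every choice of $N$ points.
\end{thm}

\begin{proof}
Take $m-1$ functions from the system in Theorem~\ref{thm:main}(a), compress them to $(\frac12,1]$ and multiply them by $\sqrt2$. Call the results $\psi_1,\ldots,\psi_{m-1}$, and let $\bar\psi$ be their arithmetic mean. Put $\delta=1/(4mv)$, $\zeta=\delta^{-1/2}1_{[0,\delta]}(x_1)$ and
\[
\varphi_i=\psi_i-\bar\psi+\frac{\zeta}{\sqrt{m-1}}\quad(i<m),\qquad\varphi_m=2\cdot1_{(1/4,1/2]}(x_1).
\]
These functions are orthonormal. For $i,k<m$ we have $\varphi_i\varphi_m=0$ and
\[
\varphi_i\varphi_k=(\psi_i-\bar\psi)(\psi_k-\bar\psi)+\zeta^2/(m-1).
\]
Both terms have variation $\lesssim v$, so $\Vm\lesssim v$.

The span contains $\zeta=(m-1)^{-1/2}\sum_{i<m}\varphi_i$, which has $L^2$ norm $1$. If no point has $x_1\le\delta$, then $X^TX$ is singular. Otherwise the largest eigenvalue of $\frac1NX^TX$ is at least $1/(N\delta)=4mv/N$. The smallest is at most $\sup\varphi_m^2=4$.
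\end{proof}

\paragraph{Summary.} For fixed $s$, $\theta$ and $C$, Theorem~\ref{thm:WN} asks for a number of scenarios of order $m\Vm(\log(m\Vm))^s$. With the best basis in each class, this number is
\begin{itemize}
\item $m^{5/3+o(1)}$ for arbitrary orthonormal systems;
\item $m^{7/4+o(1)}$ if the constant $1$ is a basis function;
\item $m^{2+o(1)}$ for continuous systems if $s\le2$, but at most $m^{9/5+o(1)}$ if $s=3$ and at most $m^{7/4+o(1)}$ if $s\ge4$;
\item of exact order $m^2(\log m)^{2s}$ for the polynomial spaces $\Pi_n$.
\end{itemize}
These are limits of the criterion. A particular space may be stable with fewer points, as step functions on $m$ equal intervals are with $N=m$ \cite{CDL13}. For the systems of Theorem~\ref{thm:product}, however, the criterion gives the true number of scenarios up to logarithms.

We have not determined the logarithmic factors in Theorem~\ref{thm:main} for $s\ge2$ or in Theorem~\ref{thm:cont} for $s=2$. For continuous systems with $s\ge3$ the exponent also remains open; it is at least $2/3$ by Theorem~\ref{thm:main}.

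\end{document}
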